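# The Exact Price of Stability of Agent Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated learning game of Yi, Niu and Wei, agents with equal sample sizes and scalar data means choose between joining a federation and training alone. When the means are evenly spaced and a parity condition holds, some equilibrium is socially optimal. We determine how much of this conclusion survives for arbitrary means. In the stage game, some pure equilibrium costs at most twice the optimum. Some pure equilibrium also retains a fraction $2-2\ln 2-o(1)\approx 0.614$ of the optimal gain over local training, as that gain grows. Both constants are best possible. In the repeated game with discount factor $\delta$ and no payments, the price of stability is exactly $2$ for $\delta<1/2$ and exactly $3/2$ for $\delta\ge 1/2$. The upper bounds are achieved by pure subgame-perfect equilibria under complete information. The lower bounds for the repeated game hold for all Nash equilibria, even with randomization and a mediator.

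## 1 Introduction

Federated learning (FL) lets agents train a common model while keeping their data. An agent who joins gains access to more samples, but the common model may fit its own distribution poorly. Joining also moves the model and thereby changes every other participant's loss. Voluntary participation can therefore be inefficient.

Yi, Niu and Wei [2025] study this tension in a participation game where each agent's data is summarized by its mean. They assume that the means are evenly spaced and that nonempty equilibria have a unique, odd size. Under these assumptions, the nonempty equilibria are exactly the welfare maximizers, and repeating one of them is an optimal subgame-perfect outcome. Their Remark 1 leaves open whether the agreement between equilibrium and optimum is robust to uneven spacing.

Efficiency has been studied in several other FL games. Donahue and Kleinberg [2021] bound the price of anarchy by 9 in a coalition game whose agents differ in sample size. Yan et al. [2023] compare equilibrium and optimum in a label-denoising game. Procaccia, Shao and Shapira [2025] show that the price of stability is unbounded in a sample-contribution game, and Hasan [2026] studies a budget-feasible mechanism for clustered FL. Zhang, Ma and Chen [2023] use repetition to reduce free riding. Outside FL, models of jurisdiction formation also combine a shared fixed cost with a distance cost [Alesina and Spolaore, 1997; Bogomolnaia et al., 2007], but these papers partition a uniform population. None of these results applies to the present game. To our knowledge, no efficiency bound was known for it with arbitrary means.

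We ask three questions: a) How costly can the best equilibrium be? b) How much of the benefit of FL does it retain? c) How much of the loss can long-term interaction recover?

Our upper bounds follow one improvement path that starts at the optimum, as in the potential method of Anshelevich et al. [2008]. The potential combines their harmonic term with the sum-of-squares update behind Hartigan's clustering method [Telgarsky and Vattani, 2010]. Exact constants come from choosing a path on which the federation moves in only one direction. The contributions are as follows.

- **Social cost.** The price of stability of the stage game is exactly $2$ (Theorem 1).
- **Surplus.** As the optimal surplus grows, the fraction of it guaranteed by the best pure equilibrium of the stage game tends to exactly $2-2\ln2$ (Theorem 2).
- **A threshold for patience.** Without payments, the price of stability of the repeated game is $2$ for $\delta<1/2$ and $3/2$ for $\delta\ge1/2$ (Theorems 3 and 4). Patience beyond $\delta=1/2$ does not improve the worst case.

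## 2 Stage Game

### 2.1 Problem Formulation

There are $m$ agents. Each has $n$ samples, and the data means $\mu_1\le\dots\le\mu_m$ are arbitrary real numbers. We identify a strategy profile with its participant set $\Omega$. Agents in $\Omega$ are *members*, the others are *outsiders*, and $\bar\mu=\bar\mu(\Omega)$ is the average of the members' means. For a constant $a>0$, the costs are

$$
c_i(\Omega)=\frac{a}{|\Omega|n}+|\mu_i-\bar\mu|\quad(i\in\Omega),\qquad c_i(\Omega)=\frac an\quad(i\notin\Omega).
$$

Rescaling the means and costs, we assume $a/n=1$. The *gain* of agent $i$ is $u_i=1-c_i$, which is zero for outsiders. The *social cost* $C=\sum_i c_i$ is the negative of the welfare of Yi et al., and the *surplus* is $U=\sum_i u_i=m-C$. Their optimal values are $C^*$ and $U^*$. The *price of stability* is the supremum, over all games, of the ratio of the least equilibrium cost to $C^*$.

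Write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. If $|\Omega|=k\ge1$, then

$$
C(\Omega)=1+(m-k)+\sum_{i\in\Omega}|\mu_i-\bar\mu|. \tag{1}
$$

The last sum equals both $2\sum_\Omega(\mu_i-\bar\mu)^+$ and $2\sum_\Omega(\mu_i-\bar\mu)^-$. An outsider $j$ who joins obtains

$$
u_j(\Omega\cup\{j\})=\frac{k}{k+1}\bigl(1-|\mu_j-\bar\mu(\Omega)|\bigr). \tag{2}
$$

In this section, *equilibrium* means pure Nash equilibrium. The empty set is always an equilibrium. As in Lemma 3 of Yi et al., a nonempty $\Omega$ is an equilibrium if and only if

$$
|\mu_i-\bar\mu|\le1-1/k\quad(i\in\Omega),\qquad |\mu_i-\bar\mu|\ge1\quad(i\notin\Omega). \tag{3}
$$

If $C^*=m$, the empty set is optimal and all our guarantees are trivial. We assume $C^*<m$ when proving them.

### 2.2 Nash Equilibrium

We first choose an optimum and a direction in which to leave it. "Left" and "right" refer to the order of the agents.

**Lemma 1.** *After translating the means, possibly reflecting them, and reordering ties, there is a consecutive optimal set $\Omega^*$ with $\bar\mu(\Omega^*)=0$ and $\mu_i\le1$ for all $i\in\Omega^*$, such that one of the following holds.*

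*(a) All members have nonnegative gain, and all outsiders on the left have mean at most $-1$.*

*(b) The leftmost member has negative gain and has the largest $|\mu_i|$ in $\Omega^*$.*

*Proof.* Among the optimal sets, choose $\Omega^*$ to minimize $\sum_\Omega(\mu_i-\bar\mu)^2$, and translate its average to $0$. By (1) and the triangle inequality, every nonempty $\Omega$ satisfies

$$
C(\Omega)\le1+m-|\Omega|+2\max\Bigl\{\sum_{\Omega}\mu_i^+,\ \sum_{\Omega}\mu_i^-\Bigr\}. \tag{4}
$$

For $\Omega^*$, the two sums coincide and (4) is an equality.

Suppose an outsider's mean lies strictly between those of the two extreme members. Exchange it for the extreme member on its side of $0$. This does not increase the right side of (4), and it strictly decreases the sum of squared deviations, a contradiction. Thus $\Omega^*$ is consecutive after reordering ties.

There cannot be both a left outsider with mean greater than $-1$ and a right outsider with mean less than $1$, since adding the two would decrease the right side of (4). Nor can there be both a member below $-1$ and a member above $1$, since removing the two would decrease it. (Some member would remain, because $C^*<m$.)

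If all members have nonnegative gain, they lie in $[-1,1]$, and the first observation gives (a) after a possible reflection. Otherwise a member with the largest $|\mu_i|$ has negative gain. Reflect so that it is leftmost. The second observation then gives $\mu_i\le1$ on $\Omega^*$. ∎

We fix this normalization and write

$$
P=\sum_{\Omega^*}\mu_i^+=\sum_{\Omega^*}\mu_i^-,\qquad q=m-|\Omega^*|,\qquad\text{so that}\quad C^*=1+2P+q.
$$

**Definition 1.** The *improvement path* starts at $\Omega^*$ and repeats the following step. If the leftmost member has negative gain, it leaves. Otherwise the state is called *settled*. At a settled state, the first outsider on the right joins if it exists and its mean is less than $\bar\mu+1$. If there is no such outsider, the path stops.

Each agent joins at most once and leaves at most once, so the path is finite. Let $N$ be its last state and let $L=\bar\mu(N)$. With $H_k=\sum_{j\le k}1/j$, define

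$$
B=\{i\in\Omega^*:\mu_i\ge-1\},\qquad \Phi(\Omega)=|\Omega|-H_{|\Omega|}-\sum_{i\in\Omega}(\mu_i-\bar\mu)^2.
$$

**Lemma 2.** *The improvement path has the following properties.*

1. *Every state is consecutive and has at least two members, and $\bar\mu$ never decreases. A departure from a state of size $k$ raises $\bar\mu$ by more than $1/k$, and the departing agent lies more than $1$ below the new average.*
2. *At a settled state, all members have nonnegative gain and all left outsiders have mean at most $\bar\mu-1$. In particular, $N$ is an equilibrium.*
3. *The potential $\Phi$ increases at every step. The set $B$ is a state of the path, and no settled state precedes it.*

*Proof.* Both moves preserve consecutiveness and weakly increase $\bar\mu$. A departing agent $i$ has $\bar\mu-\mu_i>1-1/k$, and its departure raises the average by $(\bar\mu-\mu_i)/(k-1)>1/k$.

Call a state *regular* if its rightmost member has nonnegative gain and all left outsiders have mean at most $\bar\mu-1$. By (2), the first condition says that the rightmost member lies at most $1$ above the average of the other members.

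We have $|\Omega^*|\ge2$ because $U^*>0$. In case (a) of Lemma 1, $\Omega^*$ is regular. In case (b), $|\Omega^*|\ge3$, since the two members of a pair have equal gains. Deleting both extreme members then leaves a set with nonnegative average, and the rightmost member has mean at most $1$. Hence the state after the first departure is regular.

An arrival preserves regularity by (2). A departure from a regular state requires $k\ge3$, again because the members of a pair have equal gains. It weakly raises the average of the members other than the rightmost one, so it also preserves regularity. This completes part 1.

At a settled state both extreme members have nonnegative gain, and hence all members do. This proves part 2.

For $j\notin\Omega$ and $|\Omega|=k\ge1$, direct expansion gives

$$
\Phi(\Omega\cup\{j\})-\Phi(\Omega)=\frac{k}{k+1}\bigl(1-(\mu_j-\bar\mu(\Omega))^2\bigr),
$$

which has the same sign as (2). Finally, $\bar\mu\ge0$ throughout the path, so the members below $-1$ leave before anything else happens. ∎

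### 2.3 Social Welfare

The next lemma is the main estimate. It bounds the cost of a settled state by $3/2$ times the optimal cost of the original members, plus a charge for each other agent.

**Lemma 3.** *Every settled state $\Omega$ satisfies*

$$
C(\Omega)\le\tfrac32(1+2P)+q+\sum_{i\in\Omega\setminus\Omega^*}e_i(\Omega),
$$

*for numbers $e_i(\Omega)\le1$ such that*

$$
e_i(\Omega)\le\tfrac12\ \text{ if }\bar\mu\ge\tfrac34,\qquad e_i(\Omega)\le\tfrac14\ \text{ if }\mu_i\le\bar\mu,\qquad e_i(\Omega)\le\tfrac9{16}\ \text{ if }\mu_i\le\tfrac34 .
$$

*Proof.* Let $k=|\Omega|\ge2$, $y=\bar\mu(\Omega)\ge0$ and $d_i=|\mu_i-y|$. Members have $d_i\le1$.

**Case (I): $y\le1/2$.** Put $e_i=2(\mu_i-y)^+-1$, which satisfies the stated bounds. By (1),

$$
C(\Omega)=1+q+|\Omega^*\setminus\Omega|+2\sum_{\Omega\cap\Omega^*}(\mu_i-y)^++\sum_{\Omega\setminus\Omega^*}e_i .
$$

Agents in $\Omega^*\setminus\Omega$ have $\mu_i\le y-1$, so there are at most $P/(1-y)$ of them. Agents in $\Omega^*$ have $\mu_i\le1$, so $(\mu_i-y)^+\le(1-y)\mu_i^+$. The claim follows because $1/(1-y)+2(1-y)\le3$ for $0\le y\le1/2$.

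**Case (II): $y>1/2$.** Let $b=|B|$ and $\lambda=1+1/k\le3/2$. We have $\Phi(\Omega)\ge\Phi(B)\ge b-H_b-\sum_B\mu_i^2$. Also $H_b-H_k\le(b-k)/(k+1)$, whichever of $b$ and $k$ is larger. Together these give

$$
k-\lambda\sum_\Omega d_i^2\ \ge\ b-\lambda\sum_B\mu_i^2. \tag{5}
$$

Define

$$
\gamma=(1-\lambda y)^+,\qquad\theta(x)=|x-y|-\lambda(x-y)^2+\gamma(x-y),\qquad e_i=\theta(\mu_i).
$$

Then $e_i\le(1+\gamma)^2/4$. This is at most $9/16$ because $\gamma\le1/2$, and it is at most $25/64$ if $y\ge3/4$. If $\mu_i\le y$, then $e_i\le d_i-d_i^2\le1/4$. So the stated bounds on $e_i$ hold.

Combining (1), (5) and $\sum_\Omega(\mu_i-y)=0$ yields

$$
C(\Omega)\le1+q+|\Omega^*\setminus B|+\lambda\sum_B\mu_i^2+\sum_\Omega\theta(\mu_i). \tag{6}
$$

An agent in $\Omega^*\setminus B$ contributes $1\le\frac32|\mu_i|$ to (6). An agent in $B\setminus\Omega$ contributes $\lambda\mu_i^2\le\frac32|\mu_i|$. An agent in $B\cap\Omega$ contributes $\phi(\mu_i)$, where $\phi(x)=\lambda x^2+\theta(x)$.

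The quadratic terms of $\phi$ cancel, so $\phi$ is convex. For $x\le0$,

$$
\phi(x)=\lambda yx+(y-x)(1-\gamma-\lambda y)\le0.
$$

If $\gamma>0$, then $\phi(1)=2-y(1-1/k)$. If $\gamma=0$, then $\phi(1)\le\lambda+1/4$. In both cases $\phi(1)\le\frac32+\frac1{2k}$. By convexity, $\phi(x)\le\frac32|x|+\frac1{2k}$ on $[-1,1]$.

Since $|B\cap\Omega|\le k$, the agents of $\Omega^*$ contribute at most $3P+\frac12$ to (6) in total. ∎

**Theorem 1.** *Every stage game has an equilibrium of cost at most $2C^*$, and the constant $2$ cannot be reduced.*

*Proof.* Lemma 3 gives $C(N)\le\frac32(1+2P)+2q\le2C^*$.

For the lower bound, place $K$ agents at $0$ and $w\ge2$ agents at $1-1/w$. The first group alone has social cost $w+1$. All distances are less than $1$, so by (3) the only possible equilibria are the empty set and the full set. Their costs are $K+w$ and $1+2(w-1)K/(K+w)$. Let $K\to\infty$ and then $w\to\infty$. ∎

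In this example the loss per agent vanishes. We next measure the loss against the total benefit of FL, and show that it can be a constant fraction of that benefit.

Put $\rho=2-2\ln2$ and $\psi(x)=x\,\mathbf 1\{|x|<1\}$. For a finite measure $\nu$ on the line, define

$$
T(s)=\int(1-|x-s|)^+d\nu,\qquad F(s)=\int(1-(x-s)^2)^+d\nu,\qquad g(s)=\int\psi(x-s)\,d\nu .
$$

Then $F\ge T$, and $F$ is Lipschitz with $F'=2g$ almost everywhere. The latter relation is familiar from mean shift [Cheng, 1995]. If $\nu$ counts the agents, then by (3) every nonempty equilibrium satisfies

$$
g(\bar\mu)=0,\qquad U=T(\bar\mu)-1. \tag{7}
$$

**Lemma 4.** *For $0\le\ell\le\ln2$ there is a function $h_\ell$, vanishing outside $(-1,1)$, such that for all $\nu$ and $s_0$,*

$$
T(s_0+\ell)=\int h_\ell(x-s_0)\,d\nu+\int_0^\ell e^{\ell-s}g(s_0+s)\,ds .
$$

*It satisfies $h_\ell(x)\ge\rho(1-|x|)^+$. Moreover, $\rho(1-x^2)^+\le h_{\ln2}(x)\le\rho$.*

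*Proof.* The identity holds with $h_\ell(x)=(1-|x-\ell|)^+-\int_0^\ell e^{\ell-s}\psi(x-s)\,ds$. The function $e^{\ell-s}(x-s)$ has antiderivative $e^{\ell-s}(1-x+s)$ in $s$. This gives $h_\ell=0$ outside $(-1,1)$, and

$$
h_\ell(x)=\begin{cases}e^\ell(1-x-2e^{-x-1}),&-1\le x\le\ell-1,\\ e^\ell(1-x)+2(x-\ell),&\ell-1\le x\le\ell,\\ e^\ell(1-x),&\ell\le x\le1.\end{cases}
$$

The first piece is concave, the slopes agree at $\ell-1$, and the slope drops at $\ell$. So $h_\ell$ is concave on $[-1,1]$. It vanishes at $\pm1$ and $h_\ell(0)=e^\ell-2\ell\ge\rho$, which proves the first bound.

Let $\ell=\ln2$. The middle piece is the constant $\rho$, so $h_\ell\le\rho$ by concavity. The last piece is $2(1-x)\ge\rho(1-x^2)$. On the first piece, $h_\ell(x)-\rho(1-x^2)$ is nonnegative at both endpoints and has second derivative at most $-2+2\rho<0$. It is therefore nonnegative throughout. ∎

**Theorem 2.** *Every stage game has an equilibrium with surplus at least*

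$$
\rho\,U^*-\ln(U^*+1)-3 .
$$

*Conversely, there is a sequence of games with $m\to\infty$ and $U^*=\Theta(m)$ in which every equilibrium has surplus at most $(\rho+o(1))U^*$.*

*Proof.* **The guarantee.** Let $\nu$ count all agents except the outsiders to the left of $\Omega^*$. Then $T(0)\ge U^*+1$ and $T(L)=U(N)+1$.

Consider a step $\Omega\to\Omega'$ of the path, with averages $y<y'$, and let $s\in(y,y')$. The contributions to $g(s)$ are as follows.

- Members of $\Omega'$ have $\mu_i\le y+1<s+1$, so $\psi(\mu_i-s)\ge\mu_i-s$. Their total contribution is nonnegative.
- Outsiders to the right of $\Omega'$ contribute nonnegative amounts.
- Agents who left at earlier steps contribute zero, by Lemma 2.
- An agent who leaves at this step has $\mu_i<y-1/2$. It contributes at least $-1$, and it contributes zero once $s\ge y+1/2$.

Hence $g\ge-1$ almost everywhere on $[0,L]$, and $F(s)\ge F(y)-1$ on $[y,y']$. Before the path reaches $B$, departing agents lie below $-1$, so $g\ge0$ almost everywhere on $[0,\bar\mu(B)]$.

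If $L\le\ln2$, Lemma 4 with $s_0=0$ gives $T(L)\ge\rho T(0)-1$, which suffices. Otherwise let $s_0=L-\ln2$. Lemma 4 gives $T(L)\ge\rho F(s_0)-1$.

If $s_0\le\bar\mu(B)$, then $F(s_0)\ge F(0)\ge U^*$. If $s_0>\bar\mu(B)$, then for some state $\Omega$ equal to or later than $B$,

$$
F(s_0)\ge F(\bar\mu(\Omega))-1\ge\Phi(\Omega)\ge\Phi(B)\ge\sum_B(1-|\mu_i|)-H_{|B|}\ge U^*-\ln|B| .
$$

At least half of $B$ lies in an interval of length $1$. The mean absolute deviation of those agents is at most $1/2$, so $U^*\ge|B|/4-1$. Therefore $U(N)\ge\rho U^*-\rho\ln(4(U^*+1))-2$. This implies the guarantee, since $\rho\ln4<1$.

**The construction.** We begin with a point mass and add a cluster that pulls the federation away from it. That cluster could form a good federation of its own, so it must be pulled away in turn. Three added clusters suffice.

Let $\ell=\ln2$ and $\nu=\nu_0+\nu_1+\nu_2+\nu_3$, with the following parts.

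- $\nu_0$ is a unit mass at $0$.
- $\nu_1$ has density $e^u$ at the point $1+u$, for $0\le u\le\ell$. Its mass is $1$ and its average is $\beta_1=2\ell$.
- $\nu_2$ has density $e^u-\mathbf 1\{u>\rho\}(1+2(u-\rho))e^{u-\rho}>0$ at $\beta_1+1+u$, for $0\le u\le\ell$. Its mass is $M=(1-2(\ell-\rho))e^{\ell-\rho}\in(0.910,0.911)$. Write its average as $\beta_2=\beta_1+1+v$. Then $Mv=2\ell-1-(1-M)\xi$ for some $\xi\in[\rho,\ell]$, so $0.35<v<0.37$.
- $\nu_3$ has density $Me^u$ at $\beta_2+1+u$, for $0\le u\le1/2$. Its mass is $M(\sqrt e-1)<0.6<\rho$.

From now on $T$ and $g$ refer to this measure. Let $p$ be the density of its continuous part, and let $\omega(s)=\nu((s-1,s+1))$. The function $g$ is continuous except at $\pm1$. Apart from finitely many points,

$$
g'(s)=p(s+1)+p(s-1)-\omega(s).
$$

We follow $g$ from left to right, noting that $\beta_2>2+\ell$.

**Case (I): $s\le\beta_1$.** We have $g\ge0$ for $s\le0$, and $g(0)=0$. On $(0,\ell)$ we have $p(s+1)=\omega(s)=e^s$, so $g=0$ there. Lemma 4 gives $T(\ell)=\rho$. Next, $g(s)=2(\ell-s)$ on $(\ell,1)$, and $g(s)=\beta_1-s\ge0$ on $[1,\beta_1]$.

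**Case (II): $\beta_1\le s\le\beta_1+\ell$.** Put $u=s-\beta_1$ and $t=(u-\rho)^+$. Both $p(s+1)+p(s-1)$ and $\omega(s)$ equal $e^u-2te^t$, so $g=0$. Lemma 4 gives $T(\beta_1+\ell)\le\rho\,\omega(\beta_1)=\rho$.

**Case (III): $\beta_1+\ell<s\le\beta_2$.** For $s<2+\ell$ we have $g'(s)=2e^{s-2}-2-M$, which starts negative and is strictly increasing. For $s\ge2+\ell$ we have $g(s)=M(\beta_2-s)$, which is positive at $2+\ell$. So within this range $g$ is negative exactly on an interval $(\beta_1+\ell,z)$, where $z<2+\ell$. We have $g'(z)>0$, that is,

$$
p(z-1)>\omega(z). \tag{8}
$$

**Case (IV): $s>\beta_2$.** On $[\beta_2,\beta_2+\frac12]$ we have $g=0$, as in Case (I). On $[\beta_2+\frac12,\beta_2+1]$ the function $T$ is convex, because this interval carries no mass. At its endpoints,

$$
T(\beta_2+\tfrac12)=M(\sqrt e-1)<\rho,\qquad T(\beta_2+1)\le M\bigl(\tfrac32\sqrt e-2\bigr)+\frac{M\ell}4<0.6<\rho .
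$$

The second bound uses $\int(x-\beta_2)^+d\nu_2\le M\ell/4$, which holds because $\nu_2$ is supported on an interval of length $\ell$.

Finally, suppose $s\ge\beta_2+1$ and $g(s)=0$. Then $T(s)=\int_{|x-s|<1}(1-2(s-x)^+)\,d\nu$. The integrand is negative on the support of $\nu_2$, so $T(s)$ is at most the mass of $\nu_3$.

The four cases prove the following statement.

> $(\ast)$ If $s_j\to s$, $g(s_j)<0$ and $g(s_j)\to0$, then $T(s)\le\rho$ or $s=z$.

**Passing to finitely many agents.** Let $\pi$ have density $e^x$ on $[-2,7]$. The function $\int\psi(x-s)\,d\pi$ is bounded, and it is bounded below by a positive constant on $[-2,6]$. For a large integer $K$, put $\sigma=K\nu+\sqrt K\pi$ and

$$
\mu_i=\min\{x:\sigma((-\infty,x])\ge i\},\qquad 1\le i\le m=\lfloor\sigma(\mathbb R)\rfloor .
$$

The number of agents in any interval differs from its $\sigma$-mass by at most $1$. We have $m=\Theta(K)$, and the agents at $0$ give $U^*\ge K-2$.

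For each $K$, take any nonempty equilibrium, with average $s_K$ and size $k$. The kernels defining $g$ and $T$ have bounded variation, so (7) gives

$$
Kg(s_K)+\sqrt K\int\psi(x-s_K)\,d\pi=O(1),\qquad U/K=T(s_K)+o(1).
$$

Let $s$ be any subsequential limit of $s_K$. If $s\ge6$, then $T(s)=0$. Otherwise, along that subsequence, $g(s_K)$ is eventually negative and tends to $0$, so $(\ast)$ applies.

It remains to exclude $s=z$. In that case $k/K\to\omega(z)$ by (3). The $\sigma$-mass of the interval $(s_K-1,\ s_K-1+1/k)$ then tends to $p(z-1)/\omega(z)$, which exceeds $1$ by (8). So this interval eventually contains an agent. That agent violates (3) whether it is a member or an outsider.

Hence all equilibria have $U\le(\rho+o(1))K\le(\rho+o(1))U^*$. ∎

## 3 Repeated Game

### 3.1 Problem Formulation

The stage game is now played at stages $t=0,1,2,\dots$, with participant sets $\Omega^t$. The means are commonly known, past actions are observed, and there are no payments. For a discount factor $\delta\in[0,1)$, agent $i$ minimizes the expectation of

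$$
(1-\delta)\sum_{t\ge0}\delta^tc_i(\Omega^t).
$$

The social cost is the sum of these expectations, and its minimum is again $C^*$.

### 3.2 Subgame-Perfect Equilibrium

The loss in Theorem 1 comes from agents who gain little by joining but pull the model away from everyone else. We persuade them to wait by promising admission later. As in Yi et al., deviations are punished by reverting to the empty equilibrium. Using stage equilibria as punishments and rewards is a classical idea [Friedman, 1971; Benoît and Krishna, 1985]. What has to be proved is that one state is both cheap enough and enforceable at $\delta=1/2$.

Let $A$ be the first state of the improvement path at which the next step is the arrival of an agent with mean greater than $L$. If there is no such state, let $A=N$. In either case $A$ is settled, so its members have nonnegative gain.

**Lemma 5.** *Every $j\notin A$ satisfies $u_j(A\cup\{j\})\le u_j(N)$. Moreover, $C(N)\le\frac32C^*$ or $C(A)+C(N)\le3C^*$.*

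*Proof.* Since $u_j(N)\ge0$, we may assume $u_j(A\cup\{j\})>0$. Then $A\ne N$, agent $j$ lies to the right of $A$, and

$$
L<\mu_j<\bar\mu(A)+1\le L+1 .
$$

By (3), $j\in N$. We show that $u_j(\Omega\cup\{j\})$ never decreases as $\Omega$ runs from $A$ to $N$.

Put $k=|\Omega|$ and $r=1-\mu_j+\bar\mu(\Omega)\in(0,1)$. The quantity in question equals $\frac{k}{k+1}r$ before $j$ joins and $r-\frac1k$ afterwards. It is unchanged when $j$ joins. Any other arrival increases $k$ and does not decrease $r$. A departure lowers $k$ by one and raises $r$ by more than $1/k$. The two expressions then increase by at least

$$
\frac{k-1}{k^2}-\frac r{k(k+1)}\ge0\qquad\text{and}\qquad\frac1k-\frac1{k(k-1)}\ge0,
$$

respectively. This proves the first assertion.

If $L\ge3/4$, Lemma 3 gives $C(N)\le\frac32(1+2P)+\frac32q=\frac32C^*$.

If $L<3/4$, add the bounds of Lemma 3 for $A$ and $N$. An agent in $A\setminus\Omega^*$ has $\mu_i\le L<3/4$, so its charges $e_i$ total at most $\frac9{16}+\frac14<1$. Every other agent outside $\Omega^*$ is charged at most once, by at most $1$. Hence $C(A)+C(N)\le3(1+2P)+3q=3C^*$. ∎

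**Theorem 3.** *For every $\delta\in[0,1)$, every repeated game has a pure subgame-perfect equilibrium of social cost at most $2C^*$. If $\delta\ge1/2$, it has one of social cost at most $\frac32C^*$.*

*Proof.* Playing $N$ after every history is subgame perfect. This proves the first claim, and also the second when $C(N)\le\frac32C^*$. Otherwise Lemma 5 gives $C(A)+C(N)\le3C^*$, and hence $C(A)<C(N)$.

Fix a schedule that assigns $A$ or $N$ to each stage. Agents follow it as long as the number of participants has always matched the schedule. After any mismatch, all agents opt out forever, which is an equilibrium of every later stage. Let

$$
v_t=(1-\delta)\sum_{t'\ge t}\delta^{t'-t}\,\mathbf 1\{N\text{ is scheduled at }t'\}.
$$

Following the schedule gives every agent a nonnegative gain. A unilateral deviation changes the number of participants, so it is followed by zero gain forever. It can therefore be profitable only for an outsider $j$ at a stage $t$ where $A$ is scheduled. By Lemma 5, this agent obtains at most $(1-\delta)u_j(N)$ by deviating. It obtains $v_tu_j(N)$ by complying.

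By the one-stage deviation principle, the profile is subgame perfect if $v_t\ge1-\delta$ whenever $A$ is scheduled at $t$. Its social cost is $(1-v_0)C(A)+v_0C(N)$, which is at most $\frac32C^*$ if $v_0\le1/2$. We give schedules that meet both conditions.

**Case (I): $\delta=1/2$.** Schedule $A$ at stage $0$ only. Then $v_0=1/2=1-\delta$.

**Case (II): $1/2<\delta<2/3$.** Let $\tau$ be the largest integer with $(1-\delta)\delta^\tau\ge\delta-\frac12$. Since $\delta^2<1/2$, we have $\tau\ge1$. By maximality, $(1-\delta)\delta^\tau<(\delta-\frac12)/\delta<2\delta-1$. Schedule $A$ at stages $0$ and $\tau$ only. Then $v_0=\delta-(1-\delta)\delta^\tau\in(1-\delta,\frac12]$ and $v_\tau=\delta>1-\delta$.

**Case (III): $\delta\ge2/3$.** Let $\tau$ be the least integer with $\delta^\tau\le1/2$, and schedule $A$ exactly at the stages $t<\tau$. Then $v_0=\delta^\tau\le1/2$. For $t<\tau$ we have $v_t\ge\delta^\tau>\delta/2\ge1-\delta$. ∎

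**Remark 1.** Choosing the schedule requires knowledge of the means. Enforcing it requires only the number of participants, which the server already broadcasts in the myopic strategy of Yi et al.

### 3.3 Lower Bounds

We now show that no other equilibrium improves on Theorem 3. The proof uses only deviations that an agent can carry out knowing its own prescribed actions. It therefore covers mixed strategies, any monitoring of past play, and a mediator who sends private recommendations.

**Theorem 4.** *Let $\varepsilon>0$.*

1. *For each $\delta<1/2$, there is a game in which every Nash equilibrium of the repeated game has social cost at least $(2-\varepsilon)C^*$.*
2. *There is a game in which, for every $\delta\in[0,1)$, every Nash equilibrium of the repeated game has social cost at least $(\frac32-\varepsilon)C^*$.*

*Consequently, the price of stability, for Nash or for subgame-perfect equilibria, is exactly $2$ when $\delta<1/2$ and exactly $3/2$ when $\delta\ge1/2$.*

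*Proof.* Fix an integer $w\ge2$. Both games have $K$ *core* agents at $0$, together with further agents that depend only on $w$. We let $K\to\infty$. Implicit constants may depend on $w$, and in Case (I) also on $\delta$.

Define the *frequency* of an event as $(1-\delta)\sum_t\delta^t\Pr[\text{the event occurs at stage }t]$. Call a stage *thin* if fewer than $K/2$ core agents participate.

The core alone has social cost $O(1)$, and we need only consider equilibria of cost at most $2C^*=O(1)$. Each absent core agent costs $1$, so thin stages have frequency $O(1/K)$. At any other stage, $\bar\mu$ and $1/|\Omega|$ are $O(1/K)$, whichever non-core agents participate. A participating agent $j$ then gains $1-|\mu_j|+O(1/K)$. At thin stages, all gains are bounded in absolute value by a constant.

**Case (I): $\delta<1/2$.** Add $w$ agents at $1-1/w$, so that $C^*\le w+1$. Fix one of them, and let $\tau$ be the first stage at which it opts out in equilibrium. If it never does, set $\delta^\tau=0$.

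Consider the deviation that follows the equilibrium before stage $\tau$, opts in at $\tau$, and opts out forever afterwards. The other agents' actions through stage $\tau$ are unaffected. Outside thin stages, participation is worth $1/w+O(1/K)$. The deviation therefore raises the agent's expected gain by at least

$$
\frac1w\,\mathbb E\bigl[(1-\delta)\delta^\tau-\delta\cdot\delta^{\tau}\bigr]-O(1/K)=\frac{1-2\delta}{w}\,\mathbb E[\delta^\tau]-O(1/K).
$$

In equilibrium this is not positive, so $\mathbb E[\delta^\tau]=O(1/K)$. The frequency of the agent's absence is at most $\mathbb E[\delta^\tau]$.

Hence, with frequency $1-O(1/K)$, the stage is not thin and all $w$ added agents participate. By (1), such a stage costs at least

$$
1+2\sum_\Omega(\mu_i-\bar\mu)^+\ge2w-1-O(1/K).
$$

The ratio to $C^*$ is thus at least $(2w-1)/(w+1)-O(1/K)$.

**Case (II): arbitrary $\delta$.** Add $w$ agents at $1+1/w$ and $2(w+1)$ agents at $-1/2$. The full set has average $0$, so $C^*\le2w+3$.

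An agent at $1+1/w$ gains $-1/w+O(1/K)$ whenever it participates in a stage that is not thin. It can secure zero by always opting out. Its participation therefore has frequency $O(1/K)$.

Hence, with frequency $1-O(1/K)$, the stage is not thin and these $w$ agents are all absent. Write (1) as

$$
C(\Omega)=1+(m-|\Omega|)+2\sum_\Omega(\mu_i-\bar\mu)^- .
$$

At such a stage, each agent at $-1/2$ contributes at least $1-O(1/K)$ to this expression, whether or not it participates. The stage costs at least $1+w+2(w+1)-O(1/K)$. The ratio to $C^*$ is thus at least $(3w+3)/(2w+3)-O(1/K)$, uniformly in $\delta$.

In both cases, choose $w$ large and then $K$ large. Theorem 3 gives the matching upper bounds. ∎

**Remark 2.** The two examples show different sources of inefficiency. In the first, the optimum excludes agents who want to join, and the promise of later admission partly restrains them once $\delta\ge1/2$. In the second, the optimum needs agents who keep the model centered but lose by participating. Compensating them through later participation would cost the core too much, however patient the agents are.

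## 4 Conclusion

For arbitrary scalar means and equal sample sizes, equilibrium and optimum need not agree, and we have determined the worst-case gap. The best pure equilibrium of the stage game can cost asymptotically twice the optimum, and it can retain only a fraction $2-2\ln2$ of a large surplus. Repetition improves the cost guarantee to $3/2$ exactly when $\delta\ge1/2$. Further patience, randomization and mediation do not improve it. The exact surplus guarantee of the repeated game remains open, as do the corresponding questions for vector-valued means and unequal sample sizes.
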